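# Beyond Stability: Statistical and Computational Limits of Identifying Linear Systems under Sparse Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the identification of a $d$-dimensional linear system from one trajectory. Each transition is attacked with conditional probability at most $p<1/2$. The attacks are adaptive, bounded, and excite every direction, and the states are measured with error at most $\eta$. Earlier guarantees for such attacks assume stability. We show that the worst-case difficulty is governed by the logarithmic Mahler measure $h$ of the minimal polynomial of the system matrix. For every system of norm at most $R$, an inefficient estimator has error $R\eta(de^{h+1})^{O(1)}$ after $\tilde O(d^2)$ steps. If $h$ is below a constant, a polynomial-time estimator recovers each row with error $O(R\eta)$. Two lower bounds hold for every $p>0$ when the excitation constant is small enough relative to $p$. First, the exponential dependence on $h$ is necessary. In particular, over all systems of norm at most $1+r/d$, polynomially many samples yield error $d^{O(1)}\eta$ if and only if $r=O(\log d)$. Second, under the sparse learning parity with noise hypothesis, no polynomial-time estimator attains the general error bound for $\eta>0$. This holds even when $h=O(\log d)$ and the norm is at most $1+d^{-1+\epsilon}$.

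## I. Introduction

Let a trajectory obey $x_{t+1}=A^*x_t+w_t$, where $A^*\in\mathbb R^{d\times d}$ is unknown. Unstable plants are those for which a model is most urgently needed, so it is natural to ask whether $A^*$ can be learned without assuming stability. For independent zero-mean disturbances, least squares handles marginally stable systems [2] and regular explosive systems [3], [4]. It can be inconsistent when an unstable eigenvalue has several independent eigenvectors [4], [5].

A more recent line of work lets an adversary choose $w_t$ at occasional times [6], [7]. Kim and Lavaei [1] showed that the $l_1$-norm estimator recovers $A^*$ exactly under adaptive, noncentral, non-degenerate attacks of probability $p<1/2$. They assume $\|A^*\|_2<1$, and their recovery time grows as $(1-\|A^*\|_2)^{-2}$. Stability is also assumed in later work on simultaneous noise and attacks [8] and on corrupted observations [9]. Marginally stable systems with adversarial noise are treated in [10] with the help of random inputs.

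The regression literature suggests that stability might be only a technical convenience. When labels are corrupted at random positions, efficient algorithms exist for arbitrary i.i.d. regressors [11] and for bounded adaptive regressors [12]. The computational barrier in [13] concerns accuracy on the scale of the noise. The exponential sample bounds in [14] concern systems that are not directly excited in every direction.

We show that stability can be relaxed to a quantifiable extent and no further. Let $\eta$ bound the measurement error, let $R\ge\max\{1,\|A^*\|_2\}$, and let $h$ bound the sum of $\log|\lambda|$ over the unstable roots $\lambda$ of the minimal polynomial of $A^*$. We assume bounded attacks that have probability at most $p<1/2$ and excite each direction with probability at least $\kappa$. With $p$ and $\kappa$ fixed, we prove the following.

1. **Every system is recoverable.** An inefficient estimator has error $R\eta(de^{h+1})^{O(1)}$ after $\tilde O(d^2)$ steps. For $\eta=0$, it is exact after $O(d)$ steps (Theorem 1).
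2. **Mild instability is tractable.** If $h$ is below a constant, a polynomial-time estimator has error $O(R\eta)$ in each row for $\eta>0$. The attack size enters its sample size only through a logarithm (Theorem 2).
3. **The exponential factor is necessary.** For $\kappa\le p/22$ and $1\le h\le cd/\log(2T)$, the worst-case error from $T$ steps is at least $(c/d)\min\{1,\eta e^h/T\}$ (Theorem 3).
4. **Instability separates computation from statistics.** Assume the sparse learning parity with noise (LPN) hypothesis and $\kappa\le p/22$. For every $K$, no polynomial-time estimator has error below $1/d$ from $d^K$ steps on the class $h\le(K+6)\log d$. This holds for every inverse-polynomial $\eta$ and for $R=1+d^{-1+\epsilon}$ (Theorem 4).

For small enough $\eta$, the first result solves every instance of the class in the fourth.

Both lower bounds come from one construction. With repeated unstable eigenvalues, certain combinations of the state coordinates stay bounded, and future disturbances decide which combinations these are. This effect underlies the inconsistency in [5]. We show that a bounded causal adversary can use it to choose the effective regressor at time $t$ *after* learning whether time $t$ was attacked. The randomness of the attack times then no longer protects the learner.

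Several tools are borrowed. Theorem 1 combines the covering argument of [15] with the basis exchange of [16]. Theorem 2 uses density updates in the spirit of [17]. The interpolation in Lemma 7 follows an idea used in [18], [19].

Section II collects preliminaries, and Section III states the model. Section IV proves the four theorems. Section V derives two consequences, and Section VI lists what remains open.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean and operator norms, and $\|\cdot\|_\infty$ for the largest absolute entry. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. TV means total variation distance, and $\mathbf 1\{\cdot\}$ is an indicator. The positive constants $c$ and $C$ depend only on $p$ and $\kappa$ and may change between occurrences. The symbol $\tilde O$ hides logarithmic factors.

## II. Preliminaries

**Definition 1 (Instability).** Let $\lambda_1,\dots,\lambda_n$ be the roots of the minimal polynomial of $A$, listed with multiplicity. Set
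$$h(A)=\sum_{j=1}^n\log\max\{1,|\lambda_j|\}.$$

We have $h(A)=0$ whenever the spectral radius is at most one, and $h(A)\le d\log\max\{1,\|A\|_2\}$ in general. The same sum over the characteristic polynomial is the entropy in the data-rate theorem [20].

We use the following standard facts on log-concave distributions [21].

**Lemma 1.** *There are absolute constants $c_1\le1\le C_1$ such that every real log-concave variable $Y$ with standard deviation $\sigma$ satisfies*
$$\mathbb E|Y|\ge c_1(\mathbb EY^2)^{1/2},\qquad \log\mathbb Ee^{q|Y|}\le q\,\mathbb E|Y|+C_1q^2\sigma^2\quad\text{if }|q|\sigma\le c_1 .$$
*Linear images of log-concave vectors are log-concave. A log-concave density on a ball of radius $r$ in $\mathbb R^d$, with an efficiently computable $l$-Lipschitz logarithm, can be sampled within TV $\epsilon$ in time polynomial in $d$ and $\log(2+rl/\epsilon)$.*

Both inequalities follow from the log-concave moment bound $(\mathbb E|X|^k)^{1/k}\le2k\,\mathbb E|X|$. For the second, apply it to $Y-\mathbb EY$ and use $\big||Y|-|\mathbb EY|\big|\le|Y-\mathbb EY|$.

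**Lemma 2.** *If $U$ has independent coordinates, each uniform on an interval of length $l$, then $U$ and $U+v$ are within TV $\|v\|_1/l$.*

*Proof.* The claim is immediate for one coordinate, and TV is subadditive over products. ∎

Only Theorem 4 and its corollary need a computational hypothesis. Given $n$ and $k$, let $Q$ be the least prime with $Q\ge n$. Draw a uniform key $\mathbf v\in\mathbb F_Q^n$. A *sparse LPN sample* consists of a uniform vector $\mathbf c\in\mathbb F_Q^n$ with exactly $k$ nonzero entries, together with a label. The label equals $\langle\mathbf c,\mathbf v\rangle$ with probability $1-k^{-2}$ and is uniform otherwise.

**Definition 2 (Sparse LPN hypothesis).** For every sufficiently large constant $k$, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $\lfloor n^{k/4}\rfloor$ independent samples with a common key from samples with independent uniform labels.

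This is the prime-field form of an assumption going back to Alekhnovich [22]; see [23] for its use over general fields. Known polynomial-time attacks need about $n^{k/2}$ samples or more.

## III. Problem Formulation

Consider the system
$$x_{t+1}=A^*x_t+w_t,\qquad t=0,\dots,T. \tag{1}$$
The learner receives measurements $\tilde x_0,\dots,\tilde x_{T+1}$. Let $(\mathcal F_t)$ be a filtration for which $x_t$ and $\tilde x_t$ are $\mathcal F_t$-measurable. It may include the adversary's private memory.

**Assumption 1 (Attack probability).** $\mathbb P(w_t\ne0\mid\mathcal F_t)\le p$ for all $t$, where $0<p<1/2$. We write $\gamma=1-2p$.

**Assumption 2 (Excitation).** $\mathbb P(|b+v^\top w_t|\ge1\mid\mathcal F_t)\ge\kappa>0$ for all $t$, all unit vectors $v$, and all $b\in\mathbb R$.

**Assumption 3 (Magnitudes).** $\|x_0\|_2\le W$, $\|w_t\|_2\le W$, and $\|\tilde x_t-x_t\|_2\le\eta$ for all $t$, where $W\ge1$ and $0\le\eta\le1/2$.

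**Assumption 4 (System class).** $\|A^*\|_2\le R$ and $h(A^*)\le h$, where $R\ge1$.

An instance satisfying Assumptions 1–4 is called *admissible*. The estimators know the parameters in these assumptions. Every matrix satisfies Assumption 4 for some $R$ and $h$.

*Remark 1 (Relation to [1]).* The attacks in [1] have sub-Gaussian norm at most $\sigma_w$ and, at attack times, conditional covariance at least $\lambda^2I$. Measure the state in units of $\lambda/2$. The Paley–Zygmund inequality then gives Assumption 2, with $\kappa$ depending only on $p$ and $\sigma_w/\lambda$. To obtain Assumption 3, replace $x_0$ and $w_t$ by zero whenever their norms exceed $W$. For a suitable $W$ polynomial in $d$, $\sigma_w/\lambda$, and $\log(2T/(\kappa\delta))$, this at most halves $\kappa$ and alters the trajectory with probability at most $\delta$.

To state the sample sizes, put $\bar d=d$ if $R\le e^{h/d}$ and $\bar d=d^2$ otherwise, and define
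$$T_0(\omega)=\bar d\,\log(2dRW/\omega).$$

## IV. Main Results

### A. Growth of the Trajectory

The upper bounds use the dynamics only through the volume spanned by the states. Define
$$\Lambda_T(\omega)=\tfrac12\log\det\Big(I+\omega^{-2}\sum_{t=0}^T\tilde x_t\tilde x_t^\top\Big).$$

**Lemma 3.** *Under Assumptions 3 and 4, for $T\ge1$ and positive $\omega\in[\eta,1]$,*
$$\Lambda_T(\omega)\le hT+C\bar d\log(2RWT/\omega).$$

*Proof.* Let $X$ have rows $x_0^\top,\dots,x_T^\top$. Since $\tilde x_t\tilde x_t^\top\preceq2x_tx_t^\top+2\eta^2I$, we have
$$e^{\Lambda_T(\omega)}\le(4T+6)^{d/2}\max_{0\le r\le d}\ \prod_{i\le r}\frac{\sigma_i(X)}\omega. \tag{2}$$
If $R\le e^{h/d}$, the claim follows from $\|X\|_2\le(T+1)^{3/2}R^TW$.

In general, let $\Omega$ have rows $x_0^\top,w_0^\top,\dots,w_{T-1}^\top$, and let $S$ be the nilpotent downward shift on $\mathbb R^{T+1}$. Then $X=\sum_{k\ge0}S^k\Omega\,((A^*)^k)^\top$. Write the minimal polynomial as $\sum_{i=0}^n\pi_iz^{n-i}$, with roots $\lambda_j$. It follows that
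$$Y:=\prod_{j=1}^n(I-\lambda_jS)\,X=\sum_{k\ge0}S^k\Omega D_k^\top,\qquad D_k=\sum_{i\le\min\{k,n\}}\pi_i(A^*)^{k-i}.$$
Here $D_k=0$ for $k\ge n$, and $\|D_k\|_2\le(2R)^n$ otherwise. Hence $\|Y\|_2\le d(2R)^d\sqrt{T+1}\,W$.

The matrix $(I-\lambda S)^{-1}$ has entries $\lambda^{t-s}$ for $t\ge s$, so its norm is at most $(T+1)\max\{1,|\lambda|\}^T$. If $|\lambda|>1$, it differs from the rank-one matrix $[\lambda^{t-s}]_{t,s}$ by a matrix whose entries have modulus at most one. Its second singular value is therefore at most $T+1$ for every $\lambda$.

The product of the $r$ largest singular values is submultiplicative. Thus
$$\prod_{i\le r}\sigma_i(X)\le e^{hT}\big((T+1)^d\|Y\|_2\big)^r .$$
Substituting this in (2) proves the lemma. ∎

### B. Recovery of Arbitrary Systems

Fix $\epsilon\in(0,1)$ with $\epsilon\log(e/\epsilon)=\kappa\gamma^2/32$, and set
$$M=e^{(h+1)/\epsilon},\qquad J=\lceil10/(\kappa\gamma)\rceil,\qquad \theta_j=2R\eta(dM)^j .$$
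The loss $\ell(r)=\sum_{j=0}^{J-1}\mathbf 1\{\|r\|_2>\theta_j\}$ counts the thresholds that a residual exceeds. Our first estimator is
$$\hat A\in\arg\min_{\|A\|_2\le R}\ \mathcal L(A),\qquad \mathcal L(A)=\sum_{t=1}^T\ell(\tilde x_{t+1}-A\tilde x_t). \tag{3}$$

**Theorem 1.** *Consider an admissible instance and $\delta\in(0,1)$. If $\eta>0$ and $T\ge C(T_0(\eta)+\log(1/\delta))$, then with probability at least $1-\delta$ every solution of (3) satisfies*
$$\|\hat A-A^*\|_2\le R\eta\,(de^{h+1})^C. \tag{4}$$
*If $\eta=0$ and $T\ge C(d+\log(1/\delta))$, then $A^*$ is the unique solution with probability at least $1-\delta$.*

*Proof.* Assume first that $\eta>0$, and let $\xi_t=\mathbf 1\{w_t\ne0\}$.

*Step 1: a small family of adapted sequences.* Fix $P\subseteq\{1,\dots,T\}$ and put $B_1=\eta I$. Call time $t$ *new* if $\|B_t^{-1}\tilde x_t\|_\infty>M$. If $t$ is new and $t\in P$, find the first coordinate of $B_t^{-1}\tilde x_t$ of largest modulus, and obtain $B_{t+1}$ by replacing that column of $B_t$ with $\tilde x_t$. Otherwise, put $B_{t+1}=B_t$. By Cramer's rule, each replacement multiplies $|\det B_t|$ by more than $M$.

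Call $B_t$ *thin* if $M\|B_t^\top v\|_1<1/2$ for some unit vector $v$. Let $N_t=1$ if $t$ is new or $B_t$ is not thin, and let $N_t=0$ otherwise. The matrix $B_t$ is $\mathcal F_{t-1}$-measurable. If it is thin and $t$ is not new, then $|v^\top x_t|<1/2+\eta\le1$. Assumption 2 therefore gives $\mathbb E[N_t\mid\mathcal F_{t-1}]\ge\kappa$. By the Chernoff bound, $\sum_tN_t\ge\kappa T/2$ except with probability $e^{-\kappa T/8}$.

Since $N_t$ is $\mathcal F_t$-measurable, Assumption 1 and Hoeffding's lemma give
$$\mathbb E\exp\Big(-\frac\gamma2\sum_tN_t(1-2\xi_t)+\frac{3\gamma^2}8\sum_tN_t\Big)\le1 .$$
Markov's inequality now shows that
$$\sum_{t=1}^TN_t(1-2\xi_t)>\kappa\gamma T/4 \tag{5}$$
except with total probability $2e^{-\kappa\gamma^2T/16}$. There are at most $(e/\epsilon)^{\epsilon T}$ sets $P$ of size at most $\epsilon T$. Thus (5) holds for all of them with probability at least $1-\delta$. We work on this event.

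*Step 2: every distant matrix is tracked by the family.* Let $A=A^*+\Delta$ be feasible, with $\|\Delta\|_2>2\theta_J$. For each $j<J$, build a set $P_j$ in time order by including $t$ exactly when $t$ is new and $\|\Delta\tilde x_t\|_2\le\theta_j$. Denote the resulting sequence by $N_t^j$.

We have $B_{T+1}B_{T+1}^\top\preceq\eta^2I+\sum_{t\le T}\tilde x_t\tilde x_t^\top$. Lemma 3 and the lower bound on $T$ then imply
$$|P_j|\log M\le\Lambda_T(\eta)\le(h+1)T .$$
Hence $|P_j|\le\epsilon T$, and (5) applies to $N^j$.

Every column $b$ of every $B_t$ satisfies $\|\Delta b\|_2\le\theta_j$. For the initial columns, this follows from $\|\Delta\|_2\le2R$. A leading right singular vector $v$ of $\Delta$ therefore satisfies $M\|B_t^\top v\|_1\le\theta_{j+1}/\|\Delta\|_2<1/2$, so every $B_t$ is thin. Moreover, a time that is not new has $\|\Delta\tilde x_t\|_2\le\theta_{j+1}$. Consequently,
$$\mathbf 1\{\|\Delta\tilde x_t\|_2>\theta_{j+1}\}\le N_t^j\le\mathbf 1\{\|\Delta\tilde x_t\|_2>\theta_j\}+\mathbf 1\{t\in P_j\}.$$
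Summing over $j$ yields
$$\Big|\ell(\Delta\tilde x_t)-\sum_jN_t^j\Big|\le1+\sum_j\mathbf 1\{t\in P_j\}. \tag{6}$$

*Step 3: comparison of losses.* Since $dM\ge2$, we have $\ell(r+r')\le\max\{\ell(r),\ell(r')\}+1$. At an unattacked time, the residual of $A^*$ has norm at most $\theta_0$ and hence zero loss. Time $t$ therefore contributes at least $(1-2\xi_t)\ell(\Delta\tilde x_t)-1$ to $\mathcal L(A)-\mathcal L(A^*)$, whether or not it is attacked. By (5), (6), and $\epsilon\le\kappa\gamma/32$,
$$\mathcal L(A)-\mathcal L(A^*)\ge J(\kappa\gamma/4-\epsilon)T-2T>0 .$$
Every minimizer is thus within $2\theta_J$ of $A^*$, which proves (4).

If $\eta=0$, all thresholds vanish. Replace $B_t$ by the span of $\{x_s:s\in P,\ s<t\}$. Let "new" mean outside this span, and let "thin" mean that the span is a proper subspace. For $\Delta\ne0$, the span built in Step 2 stays inside $\ker\Delta$, and $|P_j|\le d\le\epsilon T$. The rest of the proof is unchanged. ∎

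### C. Polynomial-time Recovery under Mild Instability

We estimate each row $a^\top$ of $A^*$ separately. In this subsection, $y_t$ denotes the corresponding coordinate of $\tilde x_{t+1}$. Fix an accuracy $\omega\in(0,1]$, and put $\beta=c_1\gamma/(2C_1)$.

A *block* of size $n$ uses the times $t=t_0+2,t_0+4,\dots,t_0+2n$ and ends at $t_1=t_0+2n+1$. Let $\mu_{t_0+2}$ be uniform on the ball $\mathcal B$ of radius $2R$ about the origin. At time $t$, let $\sigma_t$ be the standard deviation of $\theta^\top\tilde x_t$ for $\theta\sim\mu_t$. Compute $\hat\sigma_t\in[\sigma_t,2\sigma_t]$ and update
$$\mu_{t+2}(\theta)\propto\mu_t(\theta)\,e^{-q_t|y_t-\theta^\top\tilde x_t|},\qquad q_t=\frac{\beta}{\max\{\hat\sigma_t,\omega\}}. \tag{7}$$
Finally, choose one of the $n$ times $t$ uniformly at random. Output a point within $\|\mathrm{Cov}(\mu_t)\|_2^{1/2}$ of the mean of $\mu_t$.

**Lemma 4.** *There is $c>0$ with the following property. Suppose that an admissible instance satisfies*
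$$R\eta\le c\omega,\qquad ht_1\le cn,\qquad \bar d\log(2RWt_1/\omega)\le cn .$$
*Then, conditioned on $\mathcal F_{t_0}$, the output is within $4\omega$ of $a$ with probability at least $15/16$.*

*Proof.* Add the algorithm's independent coins to the filtration as they are drawn. Each $\mu_t$ is log-concave and $\mathcal F_{t-1}$-measurable. With the sum taken over the block, define
$$\Phi=\log\frac1{\mathrm{vol}\,\mathcal B}\int_{\mathcal B}\exp\Big(-\sum_tq_t\big(|y_t-\theta^\top\tilde x_t|-|y_t-a^\top\tilde x_t|\big)\Big)d\theta .$$

Let $V$ be the matrix in the definition of $\Lambda_{t_1}(\omega)$. The ellipsoid $(\theta-a)^\top V(\theta-a)\le1/n$ lies in $\mathcal B$. On this ellipsoid the exponent is at least $-1$, by $q_t\le1/\omega$ and the Cauchy–Schwarz inequality. Hence
$$-\Phi\le1+d\log(2R\sqrt n)+\Lambda_{t_1}(\omega). \tag{8}$$

On the other hand, $\Phi=\sum_t\Phi_t$, where $\Phi_t$ is the logarithm of the $\mu_t$-average of the factor belonging to time $t$. Put $Y=(\theta-a)^\top\tilde x_t$ and $m_t=q_t\mathbb E_{\mu_t}|Y|$. The exponent of this factor is at most $q_t|Y|$ at an attacked time, and at most $-q_t|Y|+4R\eta/\omega$ otherwise.

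We have $q_t\sigma_t\le\beta$, and Lemma 1 gives $q_t\sigma_t\le m_t/c_1$. Thus $C_1q_t^2\sigma_t^2\le\gamma m_t/2$. Lemma 1 and Assumption 1 now give
$$\mathbb E[\Phi_t\mid\mathcal F_t]\le-\gamma m_t/2+4R\eta/\omega. \tag{9}$$

Let $\Sigma_t=\mathbb E_{\mu_t}(\theta-a)(\theta-a)^\top$, and call $t$ *bad* if $\|\Sigma_t\|_2\ge4\omega^2$. Suppose that $t$ is bad, and let $v$ be a leading unit eigenvector of $\Sigma_t$. Given $\mathcal F_{t-1}$, we have $|v^\top\tilde x_t|\ge1/2$ with probability at least $\kappa$. In that event $(\mathbb E_{\mu_t}Y^2)^{1/2}\ge\max\{\sigma_t,\omega\}$, and so $m_t\ge c_1\beta/2$.

Combining this with (8), (9), and Lemma 3, we obtain
$$\frac{\kappa\gamma c_1\beta}4\,\mathbb E[\#\text{bad times}\mid\mathcal F_{t_0}]\le ht_1+C\bar d\log(2RWt_1/\omega)+4nR\eta/\omega .$$
For small $c$, the expected number of bad times is at most $n/16$. At any other time, the mean of $\mu_t$ is within $2\omega$ of $a$, and the output is within $2\omega$ of that mean. ∎

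**Theorem 2.** *Consider an admissible instance, $\delta\in(0,1)$, and a positive $\omega\in[CR\eta,1]$. Suppose that either*

*(a) $h\le c$ and $T\ge C(d/\delta)\,T_0(\delta\omega)$, or*

*(b) $h\le c/\log(2d/\delta)$ and $T\ge C\log(2d/\delta)\,T_0(\delta\omega)$.*

*Then a randomized estimator recovers all rows of $A^*$, each within Euclidean distance $12\omega$, with probability at least $1-\delta$. Its running time is polynomial in $d$, $T$, and $\log(RW/(\delta\omega))$.*

*Proof.* Let $B=\lceil\log_2(2d/\delta)\rceil$ and $n=\lceil CT_0(\delta\omega)\rceil$. Run $B$ consecutive blocks. Give block $j$ size $2^jn$ in case (a) and size $n$ in case (b). The ratio of a block's end time to its size is at most $6$ in case (a) and at most $3B$ in case (b). All end times are at most $24dn/\delta$. Lemma 4 therefore applies to every block.

For a given row, at least half of the blocks fail with probability at most $2^B16^{-B/2}\le\delta/(2d)$. Select a block output that is within $8\omega$ of more than half of the outputs. If fewer than half of the blocks fail, such an output exists and is within $12\omega$ of $a$. A union bound covers all rows.

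The densities in (7) have Lipschitz logarithms, with constants whose logarithms are polynomial in the stated quantities. By Lemma 1, the required means and standard deviations can be estimated in polynomial time with total failure probability at most $\delta/2$. Outside this failure event, the algorithm agrees with an ideal version that replaces each inaccurate estimate by its exact value. Lemma 4 applies to that version. ∎

*Remark 2.* Theorem 2 covers every marginally stable system, including those with Jordan blocks. At $\eta=0$, it gives an error that decays exponentially in $T$, rather than finite-time exact recovery.

### D. Choosing Regressors after the Fact

We now build the instances used in both lower bounds. Given an integer $m\ge1$, put $L=\lfloor(d-1)/(m+1)\rfloor$. For $h_0\in[1,L/4]$, let
$$\rho=e^{h_0/L},\qquad G=\lfloor L/(4h_0)\rfloor,\qquad H=64L .$$
Then $\rho^G\le2$, $G\le L/4$, and $\sum_{j\ge0}\rho^{-j}\le2L$. Index the unit vectors $e_j\in\mathbb R^L$ modulo $L$, and let $\Pi e_j=e_{j+1}$.

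*The system.* The state consists of $s\in\mathbb R^L$, $z\in\mathbb R^{m\times L}$, and $y\in\mathbb R$. Any remaining coordinates have zero rows and columns in $A^*$. For $\|a\|_2^2\le1/L$ and $b\in[-1/L,1/L]^L$, define
$$A^*:(s,z,y)\mapsto(\rho\Pi s,\ \rho z\Pi,\ a^\top ze_0+b^\top s). \tag{10}$$
Since $(A^*)^{L+1}=\rho^LA^*$ and $\|A^*\|_2^2\le\rho^2+2/L$, we have
$$h(A^*)\le h_0,\qquad\|A^*\|_2\le1+3h_0/L. \tag{11}$$

The initial state is $s_0=He_0$, with all other coordinates zero. Write
$$\zeta_t=z_te_0,\qquad \bar s_t=H\rho^te_t,\qquad \bar z_t(Z)=H\rho^tZ\Pi^t .$$
For fixed $Z\in\mathbb R^{m\times L}$, the pair $(\bar s_t,\bar z_t(Z))$ follows the unattacked dynamics and satisfies $\bar z_t(Z)e_0=Z\bar s_t$.

*The adversary.* At each time $t$, three objects are drawn independently of each other and of the past:

- a pair $(u_t,o_t)\in[-1,1]^m\times[-1,1]$ from a fixed joint distribution;
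- a coin $\chi_t\sim\mathrm{Bernoulli}(p/2)$, where $\chi_t=1$ is called a *reset*;
- a uniform vector $g_t\in\{-2,2\}^d$.

The adversary is *active* at time $t$ if every run of $G$ consecutive times in $\{0,\dots,t-1\}$ contains a reset. Put $Z_0=0$. While active, the adversary defines $Z_{t+1}$ by the $L$ equations
$$Z_{t+1}s_k=\zeta_k-u_k,\qquad t-L<k\le t, \tag{12}$$
where $s_k=\bar s_k$ and $\zeta_k=u_k=0$ for $k<0$.

At a reset, an active adversary first applies the correction that moves $(\rho\Pi s_t,\rho z_t\Pi)$ to $(\bar s_{t+1},\bar z_{t+1}(Z_{t+1}))$. At every reset, active or not, it then adds $g_t$. At every time, it adds $o_t$ to $y$.

*The measurements.* The coordinate $y_{t+1}$ is measured with an independent error $\eta_t$ that is uniform on $[-\eta,\eta]$. Everything else is measured exactly.

**Lemma 5.** *While the adversary is active, (12) has a unique solution, and each row of $Z_{t+1}$ has $l_1$-norm at most $1/2$. At all times, $\|w_t\|_\infty\le40$. If the adversary is active at time $T$, then $f_t:=\zeta_t-u_t-Z_{T+1}s_t$ satisfies*
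$$\|f_t\|_\infty\le48Le^{-h_0},\qquad0\le t\le T. \tag{13}$$

*Proof.* Consider an active time $t$. Let $r-1$ be the last reset before $t$, or put $r=0$ if there is none. Then $t+1-r\le G$, and
$$s_t=\bar s_t+\check s_t,\qquad z_t=\bar z_t(Z_r)+\check z_t,\qquad\rho\|\check s_t\|_\infty\le4,\quad\rho\|\check z_t\|_\infty\le4 .$$

Seek $\psi_t$ with $\psi_t^\top s_k=\mathbf 1\{k=t\}$ for $t-L<k\le t$. For $k<0$, this says that the coordinate $\psi_t^{(k)}$ vanishes. For $k\ge0$, it says
$$H\rho^k\psi_t^{(k)}=\mathbf 1\{k=t\}-\psi_t^\top\check s_k .$$
Thus $\|\psi_t\|_1\le1/(H\rho^t)+\|\psi_t\|_1/16$. The same estimate for the homogeneous equations shows that these $L$ vectors $s_k$ form a basis. Hence $\psi_t$ and $Z_{t+1}$ exist and are unique, and
$$\|\psi_t\|_1\le\frac2{H\rho^t},\qquad|\psi_t^{(j)}|\le\frac8{H^2\rho^t}\quad\text{for }j\not\equiv t\pmod L. \tag{14}$$

Comparing consecutive instances of (12) gives
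$$Z_{t+1}=Z_t+\nu_t\psi_t^\top,\qquad\nu_t=\zeta_t-u_t-Z_ts_t .$$
We prove $\|\nu_t\|_\infty\le8$ by induction. If this holds at all earlier times, then (14) bounds the $l_1$-norm of each row of $Z_t$ by $32L/H=1/2$. It also gives
$$\|(Z_t-Z_r)\bar s_t\|_\infty\le\sum_{k=r}^{t-1}\frac{64\rho^{t-k}}H\le\frac12 .$$
Since $\nu_t=\check z_te_0-u_t-Z_t\check s_t-(Z_t-Z_r)\bar s_t$, we get $\|\nu_t\|_\infty\le4+1+2+1/2<8$. This completes the induction and proves the row bound.

The correction to $s$ has entries at most $4$ in modulus. The correction to $z$ is $\bar z_{t+1}(Z_{t+1}-Z_r)-\rho\check z_t\Pi$. Each entry of its first term is bounded by $8H\rho^{t+1}\sum_{k=r}^t|\psi_k^{(j)}|$ for some $j$. At most one index $k$ is congruent to $j$, and it contributes at most $32$. The others contribute at most $1/2$ together. Adding the remaining terms gives $\|w_t\|_\infty\le40$. At inactive times this bound is immediate.

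Finally, the equation for time $t$ is imposed in (12) through time $t+L-1$. Therefore
$$f_t=-\sum_{k=t+L}^T\nu_k\psi_k^\top s_t .$$
By (14), $|\psi_k^\top s_t|\le3\rho^{t-k}$. Summing over $k$ proves (13). ∎

Set $f_t=0$ for all $t$ if the adversary is inactive at time $T$. The vectors $f_t$, and all state coordinates other than $y$, depend only on the sequence $(u_t,\chi_t,g_t)$.

For a sequence of *labels* $Y_0,\dots,Y_T$, let $\mathcal R[Y_t]$ denote the data set consisting of those other coordinates, together with $\tilde y_0=0$ and
$$\tilde y_{t+1}=Y_t+b^\top s_t+\chi_tg_t^y+\eta_t .$$
Here $g_t^y$ is the $y$-coordinate of $g_t$, and $b$ is uniform on $[-1/L,1/L]^L$ and independent of everything else.

**Lemma 6.** *If $\mathbb P(o_t\ne0)\le p/2$, the instance satisfies Assumptions 1–3 with $\kappa=p/22$ and $W=64d$. In any case, for uniform $b$, the measured trajectory is within TV*
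$$L\|a\|_1/4+Te^{-pG/2} \tag{15}$$
*of $\mathcal R[a^\top(u_t+f_t)+o_t]$.*

*Proof.* An attack occurs only if $\chi_t=1$ or $o_t\ne0$, which gives Assumption 1. At a reset, $g_t$ is independent of the past and of the rest of $w_t$. For a unit vector $v$, the variable $v^\top g_t$ is symmetric, with second moment $4$ and fourth moment at most $48$. By the Paley–Zygmund inequality, every shift of it has modulus at least one with probability at least $3/32$. This gives Assumption 2, because $3p/64\ge p/22$. Assumption 3 follows from Lemma 5.

The adversary is inactive at time $T$ with probability at most $Te^{-pG/2}$. If it is active, then
$$a^\top\zeta_t+b^\top s_t=a^\top(u_t+f_t)+(b+Z_{T+1}^\top a)^\top s_t .$$
Condition on everything except $b$. Lemma 5 gives $\|Z_{T+1}^\top a\|_1\le\|a\|_1/2$, so Lemma 2 yields (15). ∎

*Remark 3.* The attack times in this construction are i.i.d., and the adversary never uses future attack times. Nevertheless, the effective regressor $u_t$ may depend arbitrarily on the corruption $o_t$. When $\mathbb P(o_t\ne0)\le p/2$, the attacks also satisfy Assumptions 2–4 of [1], with $\sigma_w=O(d)$, $\lambda^2=2$, and an attack probability in $[p/2,p]$.

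### E. The Statistical Limit

**Theorem 3.** *Let $\kappa\le p/22$, $W=64d$, $\eta\in(0,1/2]$, $1\le h\le cd/\log(2T)$, and $R=1+9h/d$. For every estimator, there is an admissible instance on which*
$$\|\hat A-A^*\|_2\ge\alpha:=\frac1d\min\Big\{\frac14,\ \frac{\eta e^h}{600\,T}\Big\}$$
*with probability at least $1/3$.*

*Proof.* Use the construction with $m=1$, $h_0=h$, $u_t=o_t=0$, and $a=\pm\alpha$. For small $c$, we have $d/3\le L\le d/2$, $h\le L/4$, and $Te^{-pG/2}\le0.04$. The instances are admissible by (11) and Lemma 6.

For either sign, the data are within TV $1/32+0.04$ of $\mathcal R[af_t]$. Apply Lemma 2 to the measurement errors. By (13), $\mathcal R[af_t]$ is within TV
$$\frac{(T+1)\,48L\alpha e^{-h}}{2\eta}\le0.04$$
of $\mathcal R[0]$. The two data distributions are therefore within TV $1/4$ of each other.

Every guess of a uniformly random sign is thus wrong with probability at least $3/8$. An estimate with error below $\alpha$ determines the sign. Averaging over the sign and $b$ gives the required instance. ∎

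### F. The Computational Limit

For $x\in\mathbb F_Q$, let $[x]\in[0,1)$ be its least nonnegative representative divided by $Q$. The next lemma turns most modular equations into exact real linear equations. The number of features is much smaller than the number of samples allowed in Definition 2.

**Lemma 7.** *Let $k$ be a sufficiently large constant, let $D=\lceil k^{0.6}\rceil$, and let $m_0=\binom kD(nQ)^D$. There are polynomial-time computable maps $\phi(\mathbf c)\in\{0,1\}^{m_0}$ and $\alpha(\mathbf v)\in\mathbb Q^{m_0}$, with $\|\alpha(\mathbf v)\|_\infty\le C_k$ for a constant $C_k$ depending only on $k$, such that the following holds. If $n$ is large and $\mathbf v$ has at most $\sqrt n$ zero entries, then*
$$\mathbb P_{\mathbf c}\big(\alpha(\mathbf v)^\top\phi(\mathbf c)\ne[\langle\mathbf c,\mathbf v\rangle]\big)\le k^{-2}.$$

*Proof.* List the nonzero entries of $\mathbf c$ as index–value pairs $(i_1,c_1),\dots,(i_k,c_k)$. For each set of $D$ positions in the list, let $\phi$ contain the indicators of all possible values of those $D$ pairs. Every function of at most $D$ pairs is then linear in $\phi$, with coefficients bounded by its supremum norm.

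Put $X_j=[c_j\mathbf v_{i_j}]$. Then
$$[\langle\mathbf c,\mathbf v\rangle]=\sum_jX_j-\Big\lfloor\sum_jX_j\Big\rfloor .$$
Let $r=\lceil4\log_2k\rceil$, and let $S_l$ count the $X_j$ whose $l$-th binary digit is one. We have
$$0\le\sum_jX_j-\sum_{l=1}^r2^{-l}S_l<k^{-3}.$$
These two sums have the same integer part unless $[\langle\mathbf c,\mathbf v\rangle]<k^{-3}$.

By interpolation, there is a rational polynomial $F$, of degree at most $D/r$ in each of $r$ variables, that equals $\lfloor\sum_l2^{-l}S_l\rfloor$ at all integer points with $|S_l-k/2|\le D/(2r)$ for every $l$. It depends only on $k$. Expand $\sum_jX_j-F(S_1,\dots,S_r)$ in the binary digits. The result is a sum of boundedly many bounded functions of at most $D$ pairs each. This defines $\alpha(\mathbf v)$.

With probability $1-o(1)$, all $\mathbf v_{i_j}$ are nonzero. In that case the $X_j$ are independent and uniform on $\{1/Q,\dots,(Q-1)/Q\}$. Their first $r$ digits are then within TV $o(1)$ of independent fair bits, and each value of $\langle\mathbf c,\mathbf v\rangle$ has probability at most $1/(Q-1)$. By Hoeffding's inequality, the identity fails with probability at most
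$$k^{-3}+2r\exp\big(-D^2/(2r^2k)\big)+o(1)\le k^{-2}.\qquad∎$$

One obstacle remains. The label in Lemma 6 contains $a^\top f_t$, which a reduction cannot compute without the key. The measurement error cannot hide this term in the regime where Theorem 1 succeeds. We therefore stack $k$ independent keys at decreasing scales, so that the pseudorandom labels of the lower layers hide the unknown term of the layer above.

**Theorem 4.** *Assume the sparse LPN hypothesis, and let $\kappa\le p/22$. Fix $\epsilon\in(0,1)$ and positive integers $K,K'$. Set*
$$T=d^K,\quad h=(K+6)\log d,\quad R=1+d^{-1+\epsilon},\quad W=64d,\quad\eta=d^{-K'} .$$
*For every randomized polynomial-time estimator and infinitely many $d$, there is an admissible instance on which $\|\hat A-A^*\|_2\ge1/d$ with probability at least $1/3$.*

*Proof.* *Step 1: parameters.* With $D$ as in Lemma 7, let $q=\lceil4D/\epsilon\rceil$. Since $q=O(k^{0.6})$, we may fix $k$ so large that Lemma 7 and the hypothesis apply, and
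$$q(K+K')<k/4,\qquad2/k\le p/2. \tag{16}$$
Let $n\to\infty$, and put $d=n^q$ and $m=m_0+1$. For large $n$, we have $m+1\le n^{3D}\le d^{3\epsilon/4}$, so $d^{1-3\epsilon/4}/2\le L\le d/m$.

Choose a rational $\rho$ with $O(\log d)$ bits such that
$$(K+5)\log d\le h_0=L\log\rho\le(K+6)\log d .$$
By (11), Assumption 4 holds for large $n$. Also $G\ge d^{1/5}$, and (13) gives
$$\|f_t\|_1\le48d^{-K-4}. \tag{17}$$

*Step 2: the instance.* Draw independent keys $\mathbf v_1,\dots,\mathbf v_k$, and write $\alpha_j=\alpha(\mathbf v_j)$. At time $t$, draw one sparse vector $\mathbf c_t$. For each key, draw its label on $\mathbf c_t$ with independent noise, and let $\beta_{t,j}$ be the image of this label under $[\cdot]$. With $\vartheta=d^{-3}$ and a sign $\varsigma\in\{-1,1\}$, set
$$a=\Big(\frac\varsigma d,\ \vartheta\sum_{j=1}^kQ^{1-j}\alpha_j\Big),\qquad u_t=(0,\phi(\mathbf c_t)),$$
$$o_t=\vartheta\sum_{j=1}^kQ^{1-j}\big(\beta_{t,j}-\alpha_j^\top\phi(\mathbf c_t)\big).$$
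For large $n$, we have $\|a\|_1\le2/d$ and $|o_t|\le1$.

By Markov's inequality, all keys have at most $\sqrt n$ zero entries with probability $1-o(1)$. Given such keys, the pairs $(u_t,o_t)$ are i.i.d., and $\mathbb P(o_t\ne0)\le2/k\le p/2$. The instance is then admissible by Lemma 6.

Write $f_t=(f_t^0,f_t')$, separating the first coordinate. The bound (15) is $o(1)$. Hence the data are within TV $o(1)$ of $\mathcal R[Y_t]$, where
$$Y_t=\frac{\varsigma f_t^0}d+\vartheta\sum_{i=1}^kQ^{1-i}\big(\beta_{t,i}+\alpha_i^\top f_t'\big).$$

*Step 3: removing the layers.* Let the $U_t$ be uniform on $[0,1)$, independent of each other and of everything else. For $0\le j\le k$, define
$$\mathcal H_j=\mathcal R\Big[\frac{\varsigma f_t^0}d+\vartheta\sum_{i=1}^jQ^{1-i}\big(\beta_{t,i}+\alpha_i^\top f_t'\big)+\vartheta Q^{-j}U_t\Big].$$
Apply Lemma 2 to the measurement errors. It shows that $\mathcal R[Y_t]$ and $\mathcal H_k$ are within TV $(T+1)Q^{-k}/\eta$, which is $o(1)$ by (16).

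For $j\ge1$, obtain $\mathcal H_j'$ from $\mathcal H_j$ by deleting the term $\alpha_j^\top f_t'$. Apply Lemma 2 to the $U_t$. By (17), these two distributions are within TV
$$(T+1)\,Q\,C_k\cdot48d^{-K-4}=o(1).$$

The distribution $\mathcal H_j'$ involves the key $\mathbf v_j$ only through the labels $\beta_{t,j}$, and it involves no later key. Given $T+1\le n^{k/4}$ sparse LPN samples, we can therefore generate it as follows. Use the samples as $(\mathbf c_t,\beta_{t,j})$. Draw the first $j-1$ keys, their labels, and $\chi_t,g_t,\eta_t,U_t,b$. Then run the construction to obtain $s_t$, $z_t$, and $f_t$, none of which requires $a$ or $o_t$.

If the supplied labels are uniform instead, the variables $\beta_{t,j}+U_t/Q$ are uniform on $[0,1)$ and independent of the rest. The same procedure then generates exactly $\mathcal H_{j-1}$.

This procedure takes polynomial time. The vectors $s_t$ and $\psi_t$ are rational with polynomial bit length. The matrices $z_t$ and $Z_t$ follow an affine recursion with coefficients of polynomial bit length, so they also have polynomial bit length. Finally, a polynomial-time estimator reads only polynomially many bits of each measurement. Because $\eta_t$ has density $1/(2\eta)$, sampling the continuous variables to sufficiently high polynomial precision changes those bits with probability $o(1)$.

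The hypothesis thus makes $\mathcal H_j'$ and $\mathcal H_{j-1}$ indistinguishable in polynomial time, up to advantage $o(1)$. Since $k$ is constant, the data are likewise indistinguishable from $\mathcal H_0$.

*Step 4: conclusion.* By Lemma 2 and (17), $\mathcal H_0$ is within TV
$$\frac{48(T+1)d^{-K-4}}{d\,\vartheta}=o(1)$$
of $\mathcal R[\vartheta U_t]$. This last distribution does not depend on $\varsigma$. No polynomial-time algorithm can therefore guess a uniform $\varsigma$ with probability above $1/2+o(1)$.

However, $\varsigma/d$ is an entry of $A^*$. An estimator with error below $1/d$ with probability above $2/3$ on every admissible instance would guess $\varsigma$ with probability at least $2/3-o(1)$. This is impossible for all large $n$. ∎

## V. Consequences

Throughout this section, $\kappa\le p/22$. The first consequence determines how far the condition $\|A^*\|_2<1$ of [1] can be relaxed while keeping the sensitivity to measurement error polynomial.

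**Corollary 1.** *Let $r=r(d)\ge0$. Consider all instances satisfying Assumptions 1–3 with $W=64d$ and $\|A^*\|_2\le1+r/d$. Some estimator attains error $d^{O(1)}\eta$ with probability at least $3/4$, for all $\eta\in(0,1/2]$ and from $(d\log(1/\eta))^{O(1)}$ steps, if and only if $r=O(\log d)$. If $r\le c$, the estimator can be taken to run in polynomial time.*

*Proof.* We have $h(A^*)\le r$, so the positive statements follow from Theorems 1 and 2. In the latter, take $\omega=CR\eta$, and output zero if this exceeds one.

Suppose that $r/\log d\to\infty$ along a subsequence. Apply Theorem 3 with $h=\min\{r/9,\log^2d\}$ and $\eta=e^{-h}$. The error is at least $c/(dT)=d^{-O(1)}$ with probability at least $1/3$, while $\eta$ is smaller than every inverse polynomial. ∎

The second consequence shows that Theorem 1 has no efficient counterpart.

**Corollary 2.** *Assume the sparse LPN hypothesis, and fix $C'>0$ and $\epsilon\in(0,1)$. No estimator whose trajectory length and running time are polynomial in $d$, $h$, and $\log(RW/\eta)$ attains error $R\eta(de^{h+1})^{C'}$ with probability at least $3/4$ on all admissible instances with $\eta>0$. This remains true when $R=1+d^{-1+\epsilon}$ and $W=64d$.*

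*Proof.* There is a $K$ such that the estimator uses at most $d^K$ steps whenever $d$ is large and both $h$ and $\log(RW/\eta)$ are at most $d$. Apply Theorem 4 with this $K$ and with $K'>C'(K+8)+2$. The promised error is below $1/d$ for large $d$, which is a contradiction. ∎

## VI. Conclusion

For bounded, exciting attacks of probability below one half, the unstable roots of the minimal polynomial control the worst-case difficulty of identification. A small constant $h$ permits efficient recovery. A larger $h$ still permits recovery from $\tilde O(d^2)$ steps, at the price of a sensitivity to measurement error that is exponential in $h$. Under the sparse LPN hypothesis, this guarantee cannot be attained in polynomial time.

Three questions remain open. Theorem 4 needs $\eta>0$, so the complexity of recovery from perfectly exact measurements is not settled. Its class also grows with the exponent $K$, so efficient recovery from $(de^h)^{O(1)}$ steps is not excluded. Finally, our hard systems have repeated unstable eigenvalues, and we have not determined the best accuracy for each individual matrix.
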